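\documentclass[12pt,a4paper,headings=small,oneside]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{The Pareto tail function and one quantile determine a distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Pareto tail function of Klar is constant exactly for Pareto distributions. We extend this characterization from constant to arbitrary tail functions. The continuous distributions which share a tail function are totally ordered in the hazard rate order and form a family with at most one parameter. Hence, the tail function and a single quantile determine a continuous distribution, without conditions on moments, densities or the support. A strict inequality at the left endpoint makes the quantile superfluous, and the reverse inequality produces a continuum of distributions with the same plot. We also show that the tail function converges if and only if the tail is regularly, slowly or rapidly varying.
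\end{abstract}

{\bfseries Keywords:} Pareto distribution, characterization, hazard rate order, regular variation, single huge jump.

\section{Introduction}

The benchmark among models for heavy-tailed losses is the Pareto distribution
\[
F(x;\alpha)=1-(x_m/x)^\alpha,\quad x\geq x_m>0,
\]
with shape parameter $\alpha>0$. Its fit is commonly judged by the mean excess function $\Ex[X-u\,|\,X>u]$. This function loses no information, since the distribution can be recovered from it \citep{HW:1981}, but it requires a finite mean. As a substitute, \citet{KL:2024} introduced the tail function
\begin{align}\label{tail}
t_F(u)=\Ex\left[\frac{|X_1-X_2|}{X_1+X_2}\,\Big|\,\min\{X_1,X_2\}\geq u\right],
\end{align}
where $X_1,X_2$ are independent positive random variables with distribution function $F$. His main result (Theorem 1) states that, for absolutely continuous $F$, the function $t_F$ is constant if and only if $F$ is a Pareto distribution. The constant is
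\[
\widetilde t_\alpha=2\int_0^1\frac{y^\alpha}{(1+y)^2}\,dy,
\]
which decreases strictly from $\widetilde t_0=1$ to $\widetilde t_\infty=0$.

Results of this type have a long history. \citet{OPT:1983} characterized the Pareto law by the invariance of the Gini index under truncation. The usual tool for such characterizations is the integrated Cauchy functional equation of \citet{LR:1982}; see \citet{GL:1984} for a version with an error term. The proof in \citet{KL:2024} appeals instead to a characterization by independence. Since a constant conditional mean is a weaker property than independence, its ``only if'' part needs a further argument, which the Lau--Rao theorem can supply. All of these results compare $F$ with a Pareto or exponential law.

Uniqueness for an arbitrary prescribed function has been studied for other functionals, for example for regressions of adjacent order statistics \citep{FR:1999} and for the residual variance \citep{GK:2004}. We know of no such result for (\ref{tail}). Here, prescribing $t_F$ leads to a nonlinear, nonlocal equation for $F$, which is singular at every turning point of $t_F$ and comes without a boundary condition at infinity.

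In this article, we describe the continuous solutions of this equation. The main consequence is that
\[
t_F=t_G\quad\text{and}\quad F(x_0)=G(x_0)\in(0,1)\ \text{for one }x_0\qquad\Longrightarrow\qquad F=G
\]
for all continuous distributions on $(0,\infty)$. Klar's theorem is the case where $G$ is a Pareto distribution. The condition at $x_0$ cannot be omitted, even for smooth distributions with a common support. As an illustration, take the Pareto distribution of type 2,
\begin{align}\label{type2}
F(x)=1-\big(1+(x-1)/\theta\big)^{-\alpha},\quad x\geq 1.
\end{align}
For $\theta<1$, no other continuous distribution on $[1,\infty)$ has the same tail function. For $\theta>1$, which includes the value $\theta=5$ in the simulations of \citet{KL:2024}, uncountably many distributions with positive density on $(1,\infty)$ do.

Section \ref{sec2} states the characterization and gives examples. Section \ref{sec3} applies it to regular variation and to the principle of a single huge jump. Section \ref{sec4} contains some final comments, and the proofs are collected in the appendices.

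\section{A characterization of continuous distributions}\label{sec2}

Fix $x_m>0$, and let $\cC$ be the set of continuous distribution functions with $F(x_m)=0$. Singular distributions, gaps in the support and a finite right endpoint $\omega_F$ are all allowed. For $X\sim F$, write $\bar F(u)=P(X\geq u)$, and let $F_u$ be the conditional distribution of $X$ given $X\geq u$. We put $t_F(u)=0$ for $u\geq\omega_F$. Further, define
\[
m_F(u)=\Ex\left[\frac{X-u}{X+u}\,\Big|\,X\geq u\right]\quad(u<\omega_F),\qquad \kappa_F=m_F(x_m).
\]
Recall that $G$ is larger than $F$ in the hazard rate order if $\bar G/\bar F$ is nondecreasing.

\begin{theorem}\label{main}
Let $F\in\cC$ have tail function $t$ and right endpoint $\omega$, and let
\[
\cT=\{G\in\cC:\ t_G=t\text{ on }[x_m,\infty)\}.
\]
\begin{enumerate}
\item[a)] Every $G\in\cT$ has right endpoint $\omega$, and $\bar G/\bar F$ is monotone on $[x_m,\omega)$. If $u<\omega$ and $t$ fails to be nonincreasing on $[x_m,u]$, then $G_u=F_u$.
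\item[b)] Let $G\in\cT$. If $\kappa_G=\kappa_F$, or if $G(x_0)=F(x_0)\in(0,1)$ for some $x_0$, then $G=F$.
\item[c)] If $\kappa_F<t(x_m)$, then $\cT=\{F\}$. If $\kappa_F\geq t(x_m)$, then $G\mapsto\kappa_G$ is a bijection from $\cT$ onto an interval with smallest element $t(x_m)$, and it is increasing with respect to the hazard rate order. In particular, $\cT$ is uncountable if $\kappa_F>t(x_m)$.
\end{enumerate}
\end{theorem}

The interval in c) may be a single point. By a), any rise of the plot fixes the conditional distribution from that threshold on. Ambiguity can therefore only stem from an initial stretch on which the plot does not increase. The proof of Theorem \ref{main} is given in Appendix \ref{appA}, as is that of the following corollary, which does not require a positive left endpoint.

\begin{corollary}\label{cor}
Let $F$ and $G$ be continuous distribution functions on $(0,\infty)$ with $t_F=t_G$ on $(0,\infty)$. If $F(x_0)=G(x_0)\in(0,1)$ for some $x_0$, then $F=G$.
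\end{corollary}

\begin{example}\label{ex}
\begin{enumerate}
\item[a)] Let $F\in\cC$ have a constant tail function. The constant lies in $(0,1)$, so it equals $\widetilde t_\alpha$ for some $\alpha\in(0,\infty)$. Corollary \ref{cor}, applied to the Pareto distribution with shape $\alpha$ and the same median, shows that $F$ is Pareto. This is Klar's theorem, without absolute continuity. Here, $\cT$ consists of the Pareto distributions with shape $\alpha$ and left endpoint at least $x_m$, and the interval in c) is $[\widetilde t_\alpha,1)$.

\item[b)] Let $F$ be given by (\ref{type2}), and $x_m=1$. Integration by parts yields, as for any distribution,
\begin{align}\label{m-scale}
m_F(u)=\int_1^\infty\frac{2}{(1+y)^2}\,\frac{\bar F(uy)}{\bar F(u)}\,dy.
\end{align}
For $y>1$, the ratio $\bar F(uy)/\bar F(u)$ is strictly increasing in $u$ if $\theta<1$, and strictly decreasing if $\theta>1$. By (\ref{t-m}) below, $t_F(u)$ is an average of $m_F$ over $(u,\infty)$. Hence, $m_F<t_F$ for $\theta<1$, and $\cT=\{F\}$. For $\theta>1$, we have $m_F>t_F$, and $\cT$ is uncountable. All its members have a positive continuous density on $(1,\infty)$ by Lemma \ref{smooth}.

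\item[c)] Continuity cannot be dropped. If $P(X=2^j)=2^{-j-1}$ for $j=0,1,\ldots$, then all conditional distributions $F_u$ are rescaled copies of $F$, so $t_F$ is constant. The Pareto distribution with this tail function and median 1 agrees with $F$ at $x_0=1$.
\end{enumerate}
\end{example}

\section{Regular variation and the single huge jump}\label{sec3}

Theorem 3 of \citet{KL:2024} shows that $t_F(u)\to\widetilde t_\alpha$ for regularly varying tails with an ultimately decreasing density and a slowly varying part satisfying a uniformity condition. This excludes, for instance, the log-gamma distributions simulated there. Both extra assumptions are unnecessary, and the converse holds as well; see Appendix \ref{appB} for the proof.

\begin{theorem}\label{rv}
Let $F\in\cC$ with $\omega_F=\infty$, and let $\alpha\in[0,\infty]$. The following statements, all for $u\to\infty$, are equivalent:
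\[
\text{(i) } t_F(u)\to\widetilde t_\alpha;\qquad
\text{(ii) } m_F(u)\to\widetilde t_\alpha;\qquad
\text{(iii) } \frac{\bar F(uy)}{\bar F(u)}\to y^{-\alpha}\ \text{ for all } y>1.
\]
\end{theorem}

In view of (\ref{m-scale}), the step from (ii) to (iii) is a Mercerian statement of the classical Drasin--Shea type \citep[Ch.~5]{BGT:1987}. We include a short derivation from Theorem \ref{main}.

Put $Z=|X_1-X_2|/(X_1+X_2)$. Klar calls a distribution super heavy-tailed, or says that it follows the principle of a single huge jump, if the law of $Z$ given $\min\{X_1,X_2\}=u$ converges to the point mass at 1. He leaves open how this relates to earlier notions. The conditional law is supported in $[0,1]$ and has mean $m_F(u)$. By Theorem \ref{rv}, the principle therefore holds if and only if $\bar F$ is slowly varying, which is the notion of a super heavy tail in \citet{FHN:2009}. Likewise, the conditional law concentrates at 0 if and only if $\bar F$ is rapidly varying.

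The limit of the plot identifies the tail index. The whole plot identifies much more, even when $\cT$ is uncountable. The next result is proved in Appendix \ref{appC}.

\begin{theorem}\label{equiv}
Let $F,G\in\cC$ have the same tail function $t$, and assume that $t(u)$ does not tend to $0$ as $u\to\infty$. Then there is $L\in(0,\infty)$ such that, for every $N>0$,
\[
\bar G(x)/\bar F(x)=L+o(x^{-N}),\quad x\to\infty.
\]
\end{theorem}

Thus, for $\bar F(x)=x^{-\alpha}\ell(x)$, the plot determines the slowly varying function $\ell$ up to a constant factor and a relative error smaller than any power of $x$.

\section{Concluding remarks}\label{sec4}

The Pareto tail function retains all information about a continuous distribution except for at most one number. In this sense, it is almost as informative as the mean excess function, and it exists without any moments. Two questions are not answered here. First, Theorem \ref{main} does not locate the upper end of the interval in c). In the boundary case $\kappa_F=t(x_m)$, it shows that $F$ is the smallest member of $\cT$, but does not decide whether there are others. Second, a quantitative version of Corollary \ref{cor} would be needed to turn confidence bands for $t_F$ into statements about $F$.

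\appendix

\section{Proof of Theorem \ref{main}}\label{appA}

\subsection{Basic identities}

Let $h(x,y)=|x-y|/(x+y)$, $k(u,y)=2u/(u+y)^2$ and $\Lambda_F=-\log\bar F$. Note that $\int_u^\infty k(u,y)\,dy=1$. Differentials denote Lebesgue--Stieltjes measures. For any distribution $F$ on $[x_m,\infty)$, possibly with atoms,
\begin{align}\label{m-k}
\bar F(u)m_F(u)=\int_{[u,\infty)}h(u,y)\,F(dy)=\int_u^\infty k(u,y)\bar F(y)\,dy.
\end{align}
The middle expression shows that $\bar Fm_F$ is nonincreasing. On an interval where $\bar F$ is continuous, the last expression is continuously differentiable. Its derivative is at least $-\bar F(u)/(2u)$, because $k(u,u)=1/(2u)$ and $\partial_uk(u,y)\geq0$ for $y\geq u$. On such an interval, we thus have
\begin{align}\label{dm}
dm_F\geq m_F\,d\Lambda_F-\frac{dx}{2x_m}.
\end{align}
If $F$ has no atoms in $[u,v)$, conditioning on the smaller observation gives
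\begin{align}\label{t-m}
\bar F(u)^2t_F(u)-\bar F(v)^2t_F(v)=2\int_{[u,v)}\bar F\,m_F\,dF.
\end{align}
For $F\in\cC$, the functions $m_F$ and $t_F$ are therefore continuous and locally of bounded variation on $[x_m,\omega_F)$, with values in $(0,1)$, and
\begin{align}\label{dt}
dt_F=-2(m_F-t_F)\,d\Lambda_F.
\end{align}
Finally, for arbitrary $F,G$ with $\bar F(u),\bar G(u)>0$,
\begin{align}\label{lip}
|m_F(u)-m_G(u)|\leq\|F_u-G_u\|_\infty,\qquad |t_F(u)-t_G(u)|\leq4\|F_u-G_u\|_\infty.
\end{align}
The first bound follows from (\ref{m-k}). For the second, write the difference as $\iint h\,d(F_u-G_u)\,d(F_u+G_u)$, and use that $h(\cdot,y)$ has total variation at most 2.

\subsection{Comparison of two solutions}\label{compare}

Let $G\in\cT$. Since $t_G(u)>0$ exactly for $u<\omega_G$, we have $\omega_G=\omega$. On $[x_m,\omega)$, define the continuous functions
\[
p=m_F-t,\quad q=m_G-t,\quad \sigma=p+q,\quad \Delta=q-p,\quad R=\bar G/\bar F,\quad \rho=\log R,
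\]
and the measure $\mu=d\Lambda_F+d\Lambda_G$. Since $\rho=\Lambda_F-\Lambda_G$, we have $d\rho=\varphi\,d\mu$ with $|\varphi|\leq1$. By (\ref{dt}),
\begin{align}\label{pq}
p\,d\Lambda_F=q\,d\Lambda_G=-\tfrac12\,dt.
\end{align}
Hence, both $\sigma\,d\rho$ and $\Delta\,d\mu$ are equal to $q\,d\Lambda_F-p\,d\Lambda_G$, so that
\begin{align}\label{key}
\sigma\varphi=\Delta\quad\mu\text{-a.e.}
\end{align}
Moreover, (\ref{m-k}) yields
\begin{align}\label{Delta}
\bar G(x)\Delta(x)=\int_x^\omega k(x,y)\bar F(y)\big(R(y)-R(x)\big)\,dy.
\end{align}
We shall use two consequences of these identities.
\begin{enumerate}
\item[(P1)] On a closed interval of $\mu$-measure zero, $\sigma$ is nonincreasing. Indeed, $t$, $\bar F$ and $\bar G$ are constant there, while $\bar Fm_F$ and $\bar Gm_G$ are nonincreasing.
\item[(P2)] Let $\Delta(w)\neq0$. If $\sigma(w)\Delta(w)\leq0$, then $R$ is nonincreasing in a neighbourhood of $w$. If $\sigma(w)\Delta(w)\geq0$, then $R$ is nondecreasing in a neighbourhood of $w$. Indeed, $\varphi\cdot\sigma/\Delta=1$ holds $\mu$-a.e.\ near $w$. In the first case, $\sigma/\Delta<1$ near $w$, which rules out $\varphi\in[0,1]$. In the second, $\sigma/\Delta>-1$ near $w$, which rules out $\varphi\in[-1,0]$.
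\end{enumerate}
Call $z\in(x_m,\omega)$ \emph{admissible} if $\sigma(z)\geq0$ or if $R$ is constant on $[z,\omega)$. The next lemma uses the energy distance associated with $h$; see \citet{SR:2013} for this concept.

\begin{lemma}\label{energy}
There are admissible points arbitrarily close to $\omega$.
\end{lemma}

\begin{proof}
It suffices to show that $R$ is constant on $[z,\omega)$ if $\sigma<0$ on $[z,\omega)$. Put
\[
B(u)=\iint_{[u,\omega)^2}\big(h(x,y)-t(u)\big)\,F(dx)\,G(dy),\qquad \nu_u=F_u-G_u.
\]
Since $\nu_u$ has total mass zero and $t_F(u)=t_G(u)=t(u)$,
\[
\iint(1-h)\,d\nu_u\,d\nu_u=2\iint h\,dF_u\,dG_u-2t(u)=\frac{2B(u)}{\bar F(u)\bar G(u)}.
\]
Inserting
\[
1-h(x,y)=\frac{2\min\{x,y\}}{x+y}=2\int_0^\infty\!\!\int_0^\infty \mathbf 1(x>v)\,\mathbf 1(y>v)\,e^{-s(x+y)}\,ds\,dv,
\]
we obtain
\[
B(u)=\bar F(u)\bar G(u)\int_0^\infty\!\!\int_0^\infty\Big(\int_{(v,\infty)}e^{-sx}\,\nu_u(dx)\Big)^2ds\,dv\geq0.
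\]
The innermost integral is continuous in $(s,v)$. If $B(u)=0$, it vanishes identically, and letting $s\to0$ gives $F_u=G_u$.

On the other hand, conditioning on the smaller variable shows that
\[
B(u)=\int_u^\omega\bar F\bar G\,(m_G\,d\Lambda_F+m_F\,d\Lambda_G)-t(u)\bar F(u)\bar G(u).
\]
By (\ref{pq}), $-dt=p\,d\Lambda_F+q\,d\Lambda_G$. Together with (\ref{key}), this gives
\[
dB=\bar F\bar G\,(-q\,d\Lambda_F-p\,d\Lambda_G-dt)=-\bar F\bar G\,\Delta\,d\rho=-\bar F\bar G\,\sigma\varphi^2\,d\mu.
\]
Thus, $B$ is nondecreasing on $[z,\omega)$. Since $0\leq B\leq\bar F\bar G\to0$ at $\omega$, it follows that $B(z)=0$. Hence $F_z=G_z$, which is the claim.
\end{proof}

For $x_m\leq w\leq z<\omega$, let $\pi_{z,w}$ be the probability measure on $(z,\omega)$ with density proportional to $k(w,y)\bar F(y)$. Denote by $A_z^-$ and $A_z^+$ the infimum and the supremum of $\int R\,d\pi_{z,w}$ over $w\in[x_m,z]$. The following lemma is a maximum principle.

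\begin{lemma}\label{max}
If $z$ is admissible and $x_m\leq u\leq x\leq z$, then
\[
\min\{R(u),A_z^-\}\leq R(x)\leq\max\{R(u),A_z^+\}.
\]
\end{lemma}

\begin{proof}
Suppose that $M=\max_{[u,z]}R>\max\{R(u),A_z^+\}$. Let $l>u$ be the smallest maximizer, and let $r\in[l,z]$ be maximal such that $R=M$ on $[l,r]$. For $w\in[l,r]$, split the integral (\ref{Delta}) at $z$. The part over $(w,z)$ is nonpositive, and the part over $(z,\omega)$ is negative because $A_z^+<M$. So $\Delta<0$ on $[l,r]$. As $d\rho=0$ on this interval, (\ref{key}) gives $\mu([l,r])=0$.

Since $R<M$ on $[u,l)$, the function $R$ is not nonincreasing near $l$. By (P2), $\sigma(l)<0$, and then $\sigma(r)<0$ by (P1). By (P2) again, $R$ is nondecreasing near $r$. If $r<z$, this contradicts the maximality of $r$. If $r=z$, then $\sigma(z)<0$, and admissibility forces $R=M$ on $[z,\omega)$. This contradicts $A_z^+<M$.

The lower bound follows in the same way, with $(R,\Delta)$ replaced by $(-R,-\Delta)$ and $\sigma$ unchanged.
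\end{proof}

\begin{proof}[Proof of the monotonicity of $R$]
We use a minorization argument in the manner of Doeblin. Let $\pi_z$ be the probability measure on $(z,\omega)$ with density proportional to $y^{-2}\bar F(y)$. Since $\frac14\leq y^2k(w,y)/(2w)\leq1$ for $y\geq w$, we have $\frac14\pi_z\leq\pi_{z,w}\leq4\pi_z$ for all $w\leq z$. Consequently,
\begin{align}\label{doeblin}
A_z^+\leq16A_z^-,\qquad A_z^+-A_z^-\leq\tfrac34\Big(\sup_{(z,\omega)}R-\inf_{(z,\omega)}R\Big).
\end{align}
By Lemma \ref{energy}, there are admissible $z_n\uparrow\omega$. Passing to a subsequence, we may assume that $A_{z_n}^\pm\to A^\pm\in[0,\infty]$. Lemma \ref{max} gives
\begin{align}\label{between}
\min\{R(u),A^-\}\leq R(x)\leq\max\{R(u),A^+\},\quad x_m\leq u\leq x<\omega.
\end{align}
We claim that $A^-=A^+$. If $A^+=\infty$, this follows from the first bound in (\ref{doeblin}). Otherwise, $R$ is bounded by (\ref{between}). Let $L^-$ and $L^+$ be its lower and upper limit at $\omega$, so that $L^-\leq A^-\leq A^+\leq L^+$. In (\ref{between}), let first $x$ and then $u$ tend to $\omega$ along suitable sequences. This yields $L^+\leq\max\{L^-,A^+\}=A^+$ and $L^-\geq\min\{L^+,A^-\}=A^-$. Hence $L^\pm=A^\pm$, and the second bound in (\ref{doeblin}) becomes $A^+-A^-\leq\frac34(A^+-A^-)$. This proves the claim.

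Write $A$ for the common value, and recall that $R(x_m)=1$. If $A\geq1$, then (\ref{between}) with $u=x_m$ shows that $R\leq A$. The lower bound in (\ref{between}) then reads $R(u)\leq R(x)$, so $R$ is nondecreasing. In the same way, $R$ is nonincreasing if $A\leq1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $G\in\cT$ with $G\neq F$. Interchanging $F$ and $G$ if necessary, we may assume that $R$ is nondecreasing. Put
\[
b=\sup\{x<\omega:R(x)<R(\omega-)\}\in(x_m,\omega].
\]
By (\ref{Delta}), $\Delta>0$ on $[x_m,b)$. In particular, $\kappa_G>\kappa_F$. Since $0\leq\varphi\leq1$ holds $\mu$-a.e., (\ref{key}) implies $\varphi>0$ and $\sigma\geq\Delta$, that is,
\begin{align}\label{signs}
\varphi>0\quad\text{and}\quad q>p\geq0\qquad\mu\text{-a.e.\ on }[x_m,b).
\end{align}
By (\ref{pq}), $t$ is nonincreasing on $[x_m,b)$, while $R$ is constant on $[b,\omega)$. This proves a).

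Next, let $0<F(x_0)<1$. If $x_0\geq b$, then $R(x_0)=R(\omega-)>1$. If $x_0<b$, then $\rho(x_0)=\int_{x_m}^{x_0}\varphi\,d\mu>0$. In both cases $G(x_0)\neq F(x_0)$, and b) follows.

As $R$ is not constant on $[x_m,b)$, the smallest point $x_1$ of the support of $\mu$ is less than $b$. By (\ref{signs}) and continuity, $p(x_1)\geq0$ and $q(x_1)\geq0$. As in (P1), $p$ and $q$ are nonincreasing on $[x_m,x_1]$. Hence, $\kappa_F\geq t(x_m)$ and $\kappa_G\geq t(x_m)$. This proves the first assertion of c).

If $\kappa_F\geq t(x_m)$, it also shows that $\kappa_G\geq t(x_m)$ for all $G\in\cT$. Since the above applies to any two members of $\cT$, the map $G\mapsto\kappa_G$ is injective and increasing. Its range is an interval containing $t(x_m)$ by Proposition \ref{exist} below, applied to each member of $\cT$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $\omega$ be the common right endpoint. For $0<u<\omega$, apply Theorem \ref{main}\,a) to $F_u$ and $G_u$, with $x_m=u$. It follows that $\bar G/\bar F$ is monotone on $(0,\omega)$. This ratio equals 1 at $0+$ and at $x_0$, so $F=G$ on $(0,x_0]$. Choose $u>0$ with $F(u)<F(x_0)$. Then $F_u(x_0)=G_u(x_0)\in(0,1)$, and Theorem \ref{main}\,b) gives $F_u=G_u$. Hence $F=G$.
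\end{proof}

\subsection{Construction of further solutions}

\begin{proposition}\label{exist}
If $t(x_m)\leq\kappa<\kappa_F$, there is $G\in\cT$ with $\kappa_G=\kappa$.
\end{proposition}

\begin{proof}
Write $a=x_m$. Let $z_*$ be the first zero of $m_F-t$ in $[a,\omega)$, with $z_*=\omega$ if there is none. Choose $z_n\in(a,z_*)$ with $z_n\uparrow z_*$. The idea is to insert an atom at $z_n$, to solve (\ref{dt}) backwards from there, and to adjust the size of the atom so that the desired value is reached at $a$.

\emph{Step 1: Smoothing.} Given $0<\delta_n\leq1/n$, choose a continuous function $\Lambda_n$ on $[a,\omega)$ with $\Lambda_n(a)=0$ and $|\Lambda_n-\Lambda_F|\leq\delta_n$, such that $\Lambda_n$ has a positive continuous derivative on $[a,z_n]$ and $\Lambda_n-\Lambda_F$ is constant on $[z_n,\omega)$. Let $F_n=1-e^{-\Lambda_n}$, and put $t_n=t_{F_n}$ and $m_n=m_{F_n}$. By (\ref{lip}),
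\[
|m_n-m_F|\leq2\delta_n,\qquad |t_n-t|\leq8\delta_n,
\]
and both differences vanish on $[z_n,\omega)$. We take $\delta_n$ so small that $p_n=m_n-t_n>0$ on $[a,z_n]$. By (\ref{dt}), $t_n'=-2p_n\Lambda_n'<0$ there. Choose $\kappa_n\in(t_n(a),m_n(a))$ with $\kappa_n\to\kappa$.

\emph{Step 2: The backward equation.} Fix $n$, and choose
\[
0<\varepsilon<\min\Big\{\kappa_n-t_n(a),\ \min_{[a,z_n]}p_n,\ 2a\min_{[a,z_n]}t_np_n\Lambda_n'\Big\}.
\]
Let $K$ be the set of continuous, nonnegative, nonincreasing functions on $[a,z_n]$, extended by zero to the right of $z_n$. Each $\psi\in K$ defines a distribution $G_\psi$ by $\bar G_\psi=\bar F_n\,e^{\psi-\psi(a)}$, whose only possible atom is $z_n$. For $x\in[a,z_n]$, put
\[
q_\psi(x)=m_{G_\psi}(x)-t_n(x)=\int_x^\infty k(x,y)\frac{\bar F_n(y)}{\bar F_n(x)}\,e^{\psi(y)-\psi(x)}\,dy-t_n(x).
\]
This function is continuous. As the exponent is nonpositive, we have $q_\psi\leq p_n$ and $|q_\psi(x)-q_\chi(x)|\leq2\max_{[x,z_n]}|\psi-\chi|$ for $\psi,\chi\in K$. For $\beta\geq0$, define
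\[
(T_\beta\psi)(x)=\beta+\int_x^{z_n}\Big(\frac{p_n}{\max\{q_\psi,\varepsilon\}}-1\Big)\,d\Lambda_n,\quad a\leq x\leq z_n.
\]
The integrand is nonnegative, so $T_\beta$ maps $K$ into itself. With $C=2\varepsilon^{-2}\max_{[a,z_n]}p_n\Lambda_n'$, it is a contraction with constant $1/2$ in the norm $\max_xe^{-2C(z_n-x)}|\psi(x)|$, in which $K$ is complete. Its unique fixed point $\psi_\beta$ depends continuously on $\beta$, and $\psi_0=0$.

For $\psi=\psi_\beta$, the distribution $G_\psi$ has the hazard rate $\lambda=p_n\Lambda_n'/\max\{q_\psi,\varepsilon\}$ on $[a,z_n)$. The function $q_\psi$ is continuously differentiable on $[a,z_n]$, and (\ref{dm}) together with $t_n'<0$ gives
\begin{align}\label{dq}
q_\psi'\geq(q_\psi+t_n)\lambda-\frac1{2a}.
\end{align}
By the choice of $\varepsilon$, we get $q_\psi'>0$ at every point where $q_\psi=\varepsilon$. Therefore,
\begin{align}\label{barrier}
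q_\psi(a)>\varepsilon\quad\Longrightarrow\quad q_\psi>\varepsilon\ \text{ on }[a,z_n].
\end{align}
For $\beta=0$, we have $q_\psi(a)=p_n(a)>\kappa_n-t_n(a)$. For $\beta=\beta_n^*=\log(m_F(z_n)/t(z_n))$, we have $q_\psi(z_n)=e^{-\beta}m_F(z_n)-t(z_n)=0$, so that $q_\psi(a)\leq\varepsilon<\kappa_n-t_n(a)$ by (\ref{barrier}). Hence, some $\beta_n\in(0,\beta_n^*)$ gives $q_\psi(a)=\kappa_n-t_n(a)$.

Denote the corresponding $G_\psi$ and $q_\psi$ by $G_n$ and $q_n$, and put $H_n=-\log\bar G_n$. Then $m_{G_n}(a)=\kappa_n$. By (\ref{barrier}), the truncation at $\varepsilon$ is inactive, so
\begin{align}\label{approx}
q_n>0\quad\text{and}\quad t_n'=-2q_nH_n'\qquad\text{on }[a,z_n].
\end{align}

\emph{Step 3: Convergence of the tail functions.} By (\ref{t-m}) and (\ref{approx}), $\bar G_n^2\,(t_{G_n}-t_n)$ is constant on $[a,z_n]$. The conditional law of $G_n$ above $z_n$, including this point, is a mixture of the point mass at $z_n$ and $F_{z_n}$, with weights $1-e^{-\beta_n}$ and $e^{-\beta_n}$. Since $\bar G_n/\bar F_n$ is nonincreasing, (\ref{lip}) yields
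\[
|t_{G_n}(x)-t_n(x)|\leq\Big(\frac{\bar F_n(z_n)}{\bar F_n(x)}\Big)^2\min\{1,4\beta_n^*\},\quad a\leq x\leq z_n.
\]
If $z_*<\omega$, then $\beta_n^*\to0$. If $z_*=\omega$, then $\bar F_n(z_n)\to0$. For $x>z_n$, we have $t_{G_n}(x)=t(x)$. Thus, $t_{G_n}\to t$ pointwise on $[a,\omega)$.

\emph{Step 4: Compactness.} Fix $v<\omega$, and let $\gamma=\frac12\min_{[a,v]}t>0$. For large $n$, we have $t_n\geq\gamma$ on $[a,v]$. Let $a\leq x<y\leq\min\{v,z_n\}$ and $D=H_n(y)-H_n(x)$. Integrating (\ref{dq}) and using $q_n>0$, we find
\[
q_n(s)\geq\gamma\big(H_n(s)-H_n(x)\big)-\frac{y-x}{2a},\quad x\leq s\leq y.
\]
Integration against $2\,dH_n$ and (\ref{approx}) give $t_n(x)-t_n(y)\geq\gamma D^2-D(y-x)/a$. It follows that
\[
D\leq\frac{y-x}{a\gamma}+\Big(\frac{t_n(x)-t_n(y)}{\gamma}\Big)^{1/2}.
\]
The $t_n$ are equicontinuous on $[a,v]$, since they converge uniformly. To the right of $z_n$, the increments of $H_n$ are those of $\Lambda_F$. The jump $\beta_n$ of $H_n$ at $z_n$ tends to zero if $z_*<\omega$, and it eventually lies outside $[a,v]$ if $z_*=\omega$. Apply the Arzel\`a--Ascoli theorem to $H_n$ with this jump removed. It shows that a subsequence of $(H_n)$ converges locally uniformly on $[a,\omega)$ to a continuous nondecreasing function $H$ with $H(a)=0$.

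Since $H_n\geq\Lambda_n$, we have $H\geq\Lambda_F$, so $H(\omega-)=\infty$. Hence, $G=1-e^{-H}$ belongs to $\cC$ and has right endpoint $\omega$. Along the subsequence, $G_n\to G$ pointwise, and therefore uniformly. Now (\ref{lip}) and Step 3 give $t_G=t$ and $\kappa_G=\kappa$.
\end{proof}

\begin{lemma}\label{smooth}
Assume that $F$ has a positive continuous density on $[x_m,\infty)$ and that $m_F>t$ there. Then every $G\in\cT$ has a positive continuous density on $(x_m,\infty)$.
\end{lemma}

\begin{proof}
We use the notation of Section \ref{compare}. By (\ref{pq}), $q\,d\Lambda_G=p\,d\Lambda_F$ gives positive mass to every open interval, so $q\geq0$. Suppose that $q(x_0)=0$ for some $x_0>x_m$, and let $\eta>0$. On a small interval to the left of $x_0$, we have $q\leq\eta$, and hence $d\Lambda_G\geq p\,d\Lambda_F/\eta$. By (\ref{dm}) and $dt\leq0$,
\[
dq\geq\frac{tp}{\eta}\,d\Lambda_F-\frac{dx}{2x_m}
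\]
on this interval. For small $\eta$, this makes $q$ strictly increasing there, and thus negative to the left of $x_0$, which is impossible. So $q>0$ and $d\Lambda_G=(p/q)\,d\Lambda_F$ on $(x_m,\infty)$.
\end{proof}

\section{Proof of Theorem \ref{rv}}\label{appB}

Write $c=\widetilde t_\alpha$, $t=t_F$ and $m=m_F$. By (\ref{m-scale}) and dominated convergence, (iii) implies (ii). By (\ref{t-m}) with $v=\infty$, $t(u)$ is an average of $m$ over $(u,\infty)$, so (ii) implies (i).

Assume (i), and fix $s\in(0,1)$. Let $u<v$ satisfy $\bar F(v)=s\bar F(u)$. As $\bar Fm$ is nonincreasing, (\ref{t-m}) gives
\[
2s(1-s)\,m(v)\leq t(u)-s^2t(v)\leq2(1-s)\,m(u).
\]
Since $F$ is continuous, every large number occurs both as $u$ and as $v$ in such a pair, and $u,v$ tend to infinity together. Hence,
\[
\frac{c(1+s)}2\leq\liminf_{u\to\infty}m(u)\leq\limsup_{u\to\infty}m(u)\leq\frac{c(1+s)}{2s}.
\]
Letting $s\to1$ yields (ii).

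Assume (ii), and put $S_u(y)=\bar F(uy)/\bar F(u)$ for $y\geq1$. By (\ref{m-scale}) and the monotonicity of $S_u$,
\[
m(u)\geq\frac{y-1}{y+1}\,S_u(y),\qquad 1-m(u)\geq\frac2{y+1}\,\big(1-S_u(y)\big).
\]
This settles the cases $c=0$ and $c=1$. Let $0<c<1$. By Helly's theorem, every sequence $u_n\to\infty$ has a subsequence along which $S_{u_n}$ converges pointwise to a nonincreasing function $S$ with $S(1)=1$. Passing to the limit in $S_u(x)\,m(ux)=\int_x^\infty k(x,y)S_u(y)\,dy$, we obtain
\[
c\,S(x)=\int_x^\infty k(x,y)S(y)\,dy,\quad x\geq1.
\]
Therefore, $S$ is continuous, and $cS(\infty)=S(\infty)$, which means $S(\infty)=0$. So $G=1-S$ is a continuous distribution function with $G(1)=0$ and $m_G=c$ on $[1,\omega_G)$. As $m_G$ would tend to zero at a finite right endpoint, $\omega_G=\infty$. By (\ref{t-m}), $t_G\equiv c=\kappa_G$. The Pareto distribution with $x_m=1$ and shape $\alpha$ has the same two properties, so $S(y)=y^{-\alpha}$ by Theorem \ref{main}\,b). This proves (iii).\qed

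\section{Proof of Theorem \ref{equiv}}\label{appC}

The assumption implies $\omega=\infty$. If $t$ fails to be nonincreasing, then $\bar G/\bar F$ is eventually constant by Theorem \ref{main}\,a). Otherwise, $t$ converges to $\widetilde t_\alpha$ for some $\alpha\in(0,\infty)$. We use the notation of Section \ref{compare}, and may assume that $\rho$ is nondecreasing. Theorem \ref{rv}, applied to $F$ and $G$, shows that, as $u\to\infty$,
\[
\sigma(u)\to0,\qquad \mu([u,2u])\to2\alpha\log2,\qquad \bar F(8u)/\bar F(u)\to8^{-\alpha}.
\]
For $x\in[u,2u]$ and $y\in[4u,8u]$, we have $k(x,y)\geq1/(50u)$. By (\ref{Delta}),
\[
\Delta(x)=\int_x^\infty k(x,y)\frac{\bar F(y)}{\bar F(x)}\big(e^{\rho(y)-\rho(x)}-1\big)\,dy\geq\frac2{25}\,\frac{\bar F(8u)}{\bar F(u)}\,\big(\rho(4u)-\rho(2u)\big).
\]
On the other hand, (\ref{key}) gives
\[
\int_u^{2u}\Delta\,d\mu=\int_u^{2u}\sigma\,d\rho\leq\sup_{[u,2u]}|\sigma|\cdot\big(\rho(2u)-\rho(u)\big).
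\]
Hence, the increments $d_j=\rho(2^{j+1})-\rho(2^j)\geq0$ satisfy $d_{j+1}\leq\varepsilon_jd_j$ for large $j$, where $\varepsilon_j\to0$. It follows that $d_j=o(2^{-Nj})$ for every $N$. Summation shows that $\rho(\infty)$ is finite and that $\rho(\infty)-\rho(x)=o(x^{-N})$. The assertion follows with $L=e^{\rho(\infty)}$.\qed

\begin{thebibliography}{99}

\bibitem[Bingham et~al., 1987]{BGT:1987}
Bingham, N.~H., Goldie, C.~M., and Teugels, J.~L. (1987). {\em Regular Variation}. Cambridge University Press.

\bibitem[Fraga~Alves et~al., 2009]{FHN:2009}
Fraga~Alves, I., de~Haan, L., and Neves, C. (2009). A test procedure for detecting super-heavy tails. {\em Journal of Statistical Planning and Inference}, 139:213--227.

\bibitem[Franco and Ruiz, 1999]{FR:1999}
Franco, M. and Ruiz, J.~M. (1999). Characterization based on conditional expectations of adjacent order statistics: A unified approach. {\em Proceedings of the American Mathematical Society}, 127:861--874.

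\bibitem[Gu and Lau, 1984]{GL:1984}
Gu, H.-M. and Lau, K.-S. (1984). Integrated Cauchy functional equation with an error term and the exponential law. {\em Sankhy\=a A}, 46:339--354.

\bibitem[Gupta and Kirmani, 2004]{GK:2004}
Gupta, R.~C. and Kirmani, S.~N.~U.~A. (2004). Some characterization of distributions by functions of failure rate and mean residual life. {\em Communications in Statistics -- Theory and Methods}, 33:3115--3131.

\bibitem[Hall and Wellner, 1981]{HW:1981}
Hall, W.~J. and Wellner, J.~A. (1981). Mean residual life. In {\em Statistics and Related Topics}, pages 169--184. North-Holland.

\bibitem[Klar, 2024]{KL:2024}
Klar, B. (2024). A Pareto tail plot without moment restrictions. {\em The American Statistician}, doi:10.1080/00031305.2024.2413081. Theorem numbers refer to arXiv:2310.01076.

\bibitem[Lau and Rao, 1982]{LR:1982}
Lau, K.-S. and Rao, C.~R. (1982). Integrated Cauchy functional equation and characterizations of the exponential law. {\em Sankhy\=a A}, 44:72--90.

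\bibitem[Ord et~al., 1983]{OPT:1983}
Ord, J.~K., Patil, G.~P., and Taillie, C. (1983). Truncated distributions and measures of income inequality. {\em Sankhy\=a B}, 45:413--430.

\bibitem[Sz\'ekely and Rizzo, 2013]{SR:2013}
Sz\'ekely, G.~J. and Rizzo, M.~L. (2013). Energy statistics: A class of statistics based on distances. {\em Journal of Statistical Planning and Inference}, 143:1249--1272.

\end{thebibliography}

\end{document}
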